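# A short proof of the consistency criterion for the MDR method with nonbinary response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a response and its factors take finitely many values, the observations are i.i.d., and the penalty function is estimated strongly consistently. For this model Bulinski and Rakitko found a necessary and sufficient condition for the $K$-fold cross-validation estimate of the error function, with $K$ fixed, to converge almost surely to the error of a given predictor. We derive their criterion, with no additional hypothesis, from one deterministic inequality and the ordinary strong law of large numbers. The same representation of the estimate gives short proofs of their theorem on significant factors (for nonnegative penalty estimates) and of their central limit theorem for regularized estimates (under their conditions on the regularization and their joint asymptotic normality hypothesis).

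*AMS subject classifications:* 62H12, 60F15, 60F05.

*Keywords:* nonbinary response, error function, penalty function, cross-validation, strong consistency, significant factors, central limit theorem.

## 1. Introduction

In genetic association studies the state $Y$ of a patient is recorded together with many discrete factors $X_1,\dots,X_n$, and one looks for the few factors on which $Y$ really depends. The *multifactor dimensionality reduction* (MDR) method of Ritchie et al. [13] was designed for this task. In its version based on error function estimation (MDR-EFE), collections of factors are ranked by cross-validated prediction error. One therefore needs to know when these estimates converge to the right limit.

For a binary response, Bulinski obtained a criterion of strong consistency [2] and a central limit theorem (CLT) [3]. Bulinski and Rakitko [6] extended both results to a nonbinary response. Related work treats exchangeable arrays [7], stratified samples [5] and forward selection of factors [4]; see also the thesis [12]. Our subject is the main result of [6], the criterion stated there as Theorem 1.

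The proof in [6] passes through a chain of equivalent limit relations. It removes the estimated penalty, subtracts the empirical error of the target predictor, and splits the remainder according to whether an observation falls in the set where the algorithm converges. A strong law for arrays is applied twice, and a decomposition of the loss into $2m$ layers of indicators is carried to the last step. The later proof for stratified binary samples [5] follows the same plan. We know of no shorter published proof of the criterion.

We avoid this chain by noting that a test fold enters the estimate only through its weighted table of frequencies. The table converges, so for *every* algorithm the estimate approaches the average true error of the $K$ trained predictors. Up to vanishing terms, the sum in the criterion is $K$ times the difference between this average and the target error.

The ingredients are known. Convergence of the cell frequencies is formula (25) of [6], where it serves for one part of the remainder. Controlling a data-dependent predictor by a bound uniform over all predictors is the classical device of Vapnik and Chervonenkis, see [9, Chapter 8], and [8] for cross-validation. The average error of the trained predictors is a standard centering [1,10]. Our contribution is the shorter derivation; the three theorems below belong to Bulinski and Rakitko. No result of [6] is used in the proofs.

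Section 2 expresses the estimate through tables, and Section 3 proves the criterion. Sections 4 and 5, which are not needed for the criterion, treat the other two theorems of [6].

## 2. Notation and auxiliary results

Let $(X,Y)$ take values in $\mathbb X\times\mathbb Y$, where $\mathbb X=\{0,\dots,s\}^n$ and $\mathbb Y=\{-m,\dots,m\}$. Fix a *penalty function* $\psi:\mathbb Y\to\mathbb R_+$ and put
$$p(x,y)=\mathsf P(X=x,Y=y),\qquad w_y(x)=\psi(y)p(x,y).$$
By a *table* we mean a real array $v=(v_y(x))_{x\in\mathbb X,\,y\in\mathbb Y}$. For a table $v$ and a function $g:\mathbb X\to\mathbb Y$ set
$$\|v\|=\sum_{x,y}|v_y(x)|,\qquad R(v,g)=\sum_{x,y}v_y(x)\,|y-g(x)|.$$
The *error function* is $Err(g)=\mathsf E|Y-g(X)|\psi(Y)=R(w,g)$. Since $|y-g(x)|\le 2m$,
$$|R(v,g)-Err(g)|\le 2m\|v-w\|\quad\text{for all } g:\mathbb X\to\mathbb Y. \tag{1}$$

Let $\xi^j=(X^j,Y^j)$, $j\in\mathbb N$, be independent copies of $(X,Y)$. Write $\xi_N=(\xi^1,\dots,\xi^N)$. For $W\subset\{1,\dots,N\}$, write $\xi_N(W)=(\xi^j)_{j\in W}$, and let $\overline W$ and $\sharp W$ be the complement and the cardinality of $W$.

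Fix $K>1$. For $N\ge K$, cut $\{1,\dots,N\}$ into consecutive blocks $S_k=S_k(N)$, $k=1,\dots,K$, the first $K-1$ of which have length $[N/K]$. A *prediction algorithm* $f_{PA}$ assigns an element of $\mathbb Y$ to each point of $\mathbb X$ and each finite sample. The predictor trained without the $k$th block is
$$f_{N,k}(x)=f_{PA}\bigl(x,\xi_N(\overline{S_k})\bigr).$$

Let $\widehat\psi(y,\xi_N(W))$ be an estimate of $\psi(y)$ computed from $\xi_N(W)$. The statistic defined in [6, (14)] is
$$\widehat{Err}_K(f_{PA},\xi_N)=\sum_{i=0}^{2m-1}\ \sum_{i-m<|y|\le m}\frac1K\sum_{k=1}^K\sum_{j\in S_k}\frac{\widehat\psi(y,\xi_N(S_k))\,\mathbb I\{Y^j=y,\ |f_{N,k}(X^j)-y|>i\}}{\sharp S_k}. \tag{2}$$
The empirical counterparts of $p$ and $w$ are
$$\widehat p^{\,W}(x,y)=\frac1{\sharp W}\sum_{j\in W}\mathbb I\{\xi^j=(x,y)\},\qquad \widehat w^{\,W}_y(x)=\widehat\psi(y,\xi_N(W))\,\widehat p^{\,W}(x,y).$$

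**Lemma 1.** *For every prediction algorithm,*
$$\widehat{Err}_K(f_{PA},\xi_N)=\frac1K\sum_{k=1}^K R(\widehat w^{\,S_k},f_{N,k}).$$

**Proof.** For fixed $y$, the index $i$ in (2) runs over $0\le i<m+|y|$. If $z\in\mathbb Y$, then $|z-y|\le m+|y|$, so exactly $|z-y|$ of these indices satisfy $|z-y|>i$. Sum over $i$ and group the observations by the value of $X^j$. □

## 3. Criterion of strong consistency

Let $w(x)$ be the column vector $(w_y(x))_{y\in\mathbb Y}$ and let $Q=(|y-z|)_{y,z\in\mathbb Y}$. Given $f:\mathbb X\to\mathbb Y$, denote by $\delta(N,x,k)$ the column vector with components
$$\delta_y(N,x,k)=\mathbb I\{f_{N,k}(x)=y\}-\mathbb I\{f(x)=y\},\qquad y\in\mathbb Y.$$
Limits are taken as $N\to\infty$ unless stated otherwise. The standing assumption of [6] on the penalty estimates is
$$\widehat\psi(y,\xi_N(S_k))\to\psi(y)\quad\text{a.s.},\qquad y\in\mathbb Y,\ k=1,\dots,K. \tag{3}$$

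**Theorem 1** ([6, Theorem 1]). *Assume (3). Let $f_{PA}$ be any prediction algorithm, $f:\mathbb X\to\mathbb Y$ any function, and $U\subset\mathbb X$ a set, possibly empty, such that $f_{N,k}(x)\to f(x)$ a.s. for all $x\in U$ and $k=1,\dots,K$. Then*
$$\widehat{Err}_K(f_{PA},\xi_N)\to Err(f)\quad\text{a.s.} \tag{4}$$
*if and only if*
$$D_N:=\sum_{k=1}^K\sum_{x\in\mathbb X\setminus U}w^\top(x)\,Q\,\delta(N,x,k)\to0\quad\text{a.s.} \tag{5}$$

**Proof.** Fix $(x,y)$ and let $T_t=\sum_{j\le t}\bigl(\mathbb I\{\xi^j=(x,y)\}-p(x,y)\bigr)$. By the strong law of large numbers, $T_N=o(N)$ a.s., whence $\max_{t\le N}|T_t|=o(N)$ a.s. Each block has the form $S_k=\{a+1,\dots,b\}$ with $b\le N$ and $b-a\ge[N/K]$. Therefore
$$\widehat p^{\,S_k}(x,y)-p(x,y)=\frac{T_b-T_a}{b-a}\to0\quad\text{a.s.} \tag{6}$$
Together with (3) this gives $\widehat w^{\,S_k}\to w$ a.s. Inequality (1) holds for all $g$, in particular for the random function $f_{N,k}$. Thus, by Lemma 1,
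$$\Bigl|\widehat{Err}_K(f_{PA},\xi_N)-\frac1K\sum_{k=1}^K Err(f_{N,k})\Bigr|\le\frac{2m}K\sum_{k=1}^K\|\widehat w^{\,S_k}-w\|\to0\quad\text{a.s.} \tag{7}$$

By the definitions of $Q$ and $\delta$,
$$w^\top(x)\,Q\,\delta(N,x,k)=\sum_{y}w_y(x)\bigl(|y-f_{N,k}(x)|-|y-f(x)|\bigr).$$
Summed over all $x\in\mathbb X$, these terms give $Err(f_{N,k})-Err(f)$. Those with $x\in U$ tend to zero a.s. Hence (7) yields
$$\widehat{Err}_K(f_{PA},\xi_N)-Err(f)-D_N/K\to0\quad\text{a.s.},$$
so (4) and (5) are equivalent. □

**Remark 1.** Independence was used only to obtain (6). By Birkhoff's ergodic theorem, the same proof works for any stationary ergodic sequence $(\xi^j)$ with marginal law $p$, provided (3) holds.

It also covers triangular arrays whose rows are i.i.d. with law $p$, as in [6, Remark 3]. In that case (6) follows from the Borel–Cantelli lemma and Hoeffding's inequality [11],
$$\mathsf P\bigl(|\widehat p^{\,S_k}(x,y)-p(x,y)|>t\bigr)\le2\exp(-2[N/K]t^2),\qquad t>0.$$

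For an optimal predictor the criterion takes a particularly plain form.

**Corollary 1.** *Assume (3), and let $f$ minimize $Err$ over all functions from $\mathbb X$ to $\mathbb Y$. Then (4) holds if and only if, almost surely, $f_{N,1},\dots,f_{N,K}$ all minimize $Err$ for every sufficiently large $N$.*

**Proof.** The differences $Err(f_{N,k})-Err(f)$ are nonnegative and lie in a fixed finite set. Their average therefore tends to zero exactly when all of them eventually vanish. Apply (7). □

## 4. Dimensionality reduction

Let $M=\{x:\mathsf P(X=x)>0\}$. For $\beta=(m_1,\dots,m_r)$ with $1\le m_1<\dots<m_r\le n$, write $x_\beta=(x_{m_1},\dots,x_{m_r})$. A collection $\alpha$ is *significant* if
$$\mathsf P(Y=y\mid X=x)=\mathsf P(Y=y\mid X_\alpha=x_\alpha),\qquad x\in M,\ y\in\mathbb Y.$$

For a table $v$, let $L^\beta(x;v)$ be the vector with components
$$L^\beta_y(x;v)=\sum_{u:\,u_\beta=x_\beta}\Bigl(\sum_{z<y}v_z(u)-\sum_{z\ge y}v_z(u)\Bigr),\qquad -m<y\le m.$$
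For $\ell=(\ell_{-m+1},\dots,\ell_m)$ put
$$\Phi(\ell)=\sum_{y\in\mathbb Y}y\,\mathbb I\{\ell_y<0\le\ell_{y+1}\},\qquad\text{where }\ell_{-m}:=-1,\ \ \ell_{m+1}:=0.$$
In this notation the predictors of [6, (56) and (66)] are
$$f^\beta(x)=\Phi(L^\beta(x;w))\ \ (x\in M),\qquad \widehat f^\beta_{PA}(x,\xi_N(W))=\Phi(L^\beta(x;\widehat w^{\,W}))\ \ (x\in\mathbb X).$$
Outside $M$ one sets $f^\beta=-m$; these values do not affect $Err(f^\beta)$.

In this section the penalty estimates are nonnegative, like $\psi$ itself. This is left implicit in [6], where it ensures that the sets defining $\widehat f^\beta_{PA}$ partition $\mathbb X$.

**Lemma 2.** *If $v$ is nonnegative, then $g_v(x):=\Phi(L^\beta(x;v))$ minimizes*
$$h_x(t)=\sum_{u:\,u_\beta=x_\beta}\sum_z v_z(u)|z-t|,\qquad t\in\mathbb Y.$$
*Consequently $g_v$ minimizes $R(v,g)$ among the functions $g$ that depend only on $x_\beta$.*

**Proof.** The increment $h_x(y)-h_x(y-1)$ equals $L^\beta_y(x;v)$, which is nondecreasing in $y$. So exactly one indicator in the definition of $\Phi$ is nonzero, and $h_x$ decreases up to $g_v(x)$ and does not decrease afterwards. Summing over the possible values of $x_\beta$ gives the second claim. □

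**Theorem 2** ([6, Theorem 2]). *Let the penalty estimates be nonnegative and satisfy (3), both as written and with $\overline{S_k}$ in place of $S_k$. Then, for every $\beta$,*
$$\widehat{Err}_K(\widehat f^\beta_{PA},\xi_N)\to Err(f^\beta)\quad\text{a.s.}$$
*If $\alpha$ is significant and $\varepsilon>0$, then almost surely, for all sufficiently large $N$,*
$$\widehat{Err}_K(\widehat f^\alpha_{PA},\xi_N)\le\widehat{Err}_K(\widehat f^\beta_{PA},\xi_N)+\varepsilon.$$

**Proof.** The frequencies on $\overline{S_k}$ are convex combinations of those on the other blocks. By (6) and the hypothesis, $v:=\widehat w^{\,\overline{S_k}}\to w$ a.s. Lemma 2, applied to $w$ and to $v$, and inequality (1) give
$$0\le Err(g_v)-Err(g_w)\le R(v,g_v)-R(v,g_w)+4m\|v-w\|\le4m\|v-w\|.$$
Here $g_v=f_{N,k}$ and $Err(g_w)=Err(f^\beta)$, so (7) proves the first claim.

If $\alpha$ is significant and $x\in M$, then
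$$w(x)=\frac{\mathsf P(X=x)}{\mathsf P(X_\alpha=x_\alpha)}\sum_{u:\,u_\alpha=x_\alpha}w(u).$$
By Lemma 2, $f^\alpha(x)$ minimizes $\sum_z w_z(x)|z-t|$ over $t\in\mathbb Y$. Summing over $x\in M$ gives $Err(f^\alpha)\le Err(f^\beta)$, and the second claim follows from the first. □

## 5. Central limit theorem

Fix $\beta$ and write $f=f^\beta$. For a sequence of positive numbers $\varepsilon_N$, the *regularized* algorithm of [6] is
$$\widehat f^\beta_{PA,\varepsilon}(x,\xi_N(W))=\Phi\bigl(L^\beta(x;\widehat w^{\,W})+\varepsilon_N\bigr),$$
where $\varepsilon_N$ is added to each of the $2m$ components.

Let $\theta$ be the vector listing first the numbers $\psi(z)$ and then the numbers $a_y(z)=\mathsf P(Y=z,f(X)=y)$, for $y,z\in\mathbb Y$. Its estimate $\widehat\theta(W)$ lists $\widehat\psi(z,\xi_N(W))$ and then the relative frequencies of the events $\{Y^j=z,f(X^j)=y\}$ over $j\in W$. Let $\lambda$ list, in the same order,
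$$\nu_z=\sum_y a_y(z)|y-z|\qquad\text{and}\qquad\gamma_y(z)=\psi(z)|y-z|.$$

**Theorem 3** ([6, Theorem 3 and Remark 9]). *Suppose that $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$. Suppose also that*
$$\sqrt{\sharp W_N}\,\bigl(\widehat\theta(W_N)-\theta\bigr)\xrightarrow{law}\mathcal N(0,C) \tag{8}$$
*for $W_N=S_k(N)$ and for $W_N=\overline{S_k(N)}$, $k=1,\dots,K$. Then*
$$\sqrt N\bigl(\widehat{Err}_K(\widehat f^\beta_{PA,\varepsilon},\xi_N)-Err(f)\bigr)\xrightarrow{law}\mathcal N(0,\lambda^\top C\lambda). \tag{9}$$

**Proof.** We first show that, with probability tending to one, all trained predictors equal $f$ on $M$. On each $\overline{S_k}$ we have $\widehat\psi-\psi=O_P(N^{-1/2})$ by (8), and $\widehat p-p=O_P(N^{-1/2})$ by Chebyshev's inequality. Hence $\|\widehat w^{\,\overline{S_k}}-w\|=O_P(N^{-1/2})$, and the event
$$E_N=\bigl\{\|\widehat w^{\,\overline{S_k}}-w\|\le\varepsilon_N\text{ for all }k\bigr\}\cap\{X^1,\dots,X^N\in M\}$$
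has probability tending to one. On $E_N$, for all $x$, $y$ and $k$,
$$L^\beta_y(x;w)\le L^\beta_y(x;\widehat w^{\,\overline{S_k}})+\varepsilon_N\le L^\beta_y(x;w)+2\varepsilon_N. \tag{10}$$
There are finitely many numbers $L^\beta_y(x;w)$, and $\varepsilon_N\to0$. So, for $N$ beyond a nonrandom threshold, the middle term of (10) is negative exactly when the left one is. Since $\Phi$ depends only on which components are negative, $f_{N,k}=f$ on $M$.

For such $N$, on $E_N$ we may replace each $f_{N,k}$ by $f$ in (2). Lemma 1, applied to the algorithm that always returns $f$, then gives
$$\widehat{Err}_K(\widehat f^\beta_{PA,\varepsilon},\xi_N)=\frac1K\sum_{k=1}^K G\bigl(\widehat\theta(S_k)\bigr),\qquad G(\theta):=\sum_{y,z}\psi(z)a_y(z)|y-z|.$$
Here $G$ is regarded as a polynomial in the coordinates of its argument. At the true $\theta$ its value is $Err(f)$ and its gradient is $\lambda$.

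The delta method [14, Theorem 3.1] states that if $r_N\to\infty$, $r_N(\theta_N-\theta)\to Z$ in law, and $G$ is differentiable at $\theta$, then $r_N(G(\theta_N)-G(\theta))\to\nabla G(\theta)^\top Z$ in law. By (8), therefore,
$$Z_{N,k}:=\sqrt{\sharp S_k}\,\bigl(G(\widehat\theta(S_k))-Err(f)\bigr)\xrightarrow{law}\mathcal N(0,\lambda^\top C\lambda).$$
The variables $Z_{N,1},\dots,Z_{N,K}$ are independent, being functions of disjoint blocks. With probability tending to one, the left side of (9) equals
$$\sum_{k=1}^K \frac1K\sqrt{\frac N{\sharp S_k}}\;Z_{N,k}.$$
Each coefficient tends to $K^{-1/2}$, which proves (9). □

**Remark 2.** The regularization is due to [3,6]. So is the fact that it resolves ties correctly with probability tending to one, see [6, (80)]. The proof above is shorter for three reasons. Inequality (10) handles tied and untied points together. The remainder caused by training is exactly zero on $E_N$ for large $N$, so it needs no estimate. Finally, the delta method replaces the term-by-term linearization.

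## References

[1] P. Bayle, A. Bayle, L. Janson, L. Mackey, Cross-validation confidence intervals for test error, Adv. Neural Inf. Process. Syst. 33 (2020). arXiv:2007.12671.

[2] A.V. Bulinski, To the foundation of the dimensionality reduction method for explanatory variables, Zap. Nauchn. Sem. POMI 408 (2012) 84–101 (in Russian).

[3] A. Bulinski, Central limit theorem related to MDR-method, arXiv:1301.6609.

[4] A. Bulinski, Forward selection of relevant factors by means of MDR-EFE method, Mathematics 12 (6) (2024) 831.

[5] A. Bulinski, A. Kozhevin, Modification of the MDR-EFE method for stratified samples, arXiv:1606.06763.

[6] A. Bulinski, A. Rakitko, MDR method for nonbinary response variable, J. Multivariate Anal. 135 (2015) 25–42.

[7] A.V. Bulinski, A.S. Rakitko, Simulation and analytical approach to the identification of significant factors, arXiv:1406.1138.

[8] M. Cornec, Concentration inequalities of the cross-validation estimator for Empirical Risk Minimiser, arXiv:1011.0096.

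[9] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, New York, 1996.

[10] S. Dudoit, M.J. van der Laan, Asymptotics of cross-validated risk estimation in estimator selection and performance assessment, Stat. Methodol. 2 (2) (2005) 131–154.

[11] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[12] A.S. Rakitko, Identification of Significant Factors by Means of the Error Functional, Candidate of Sciences thesis, Lomonosov Moscow State University, 2023 (in Russian).

[13] M.D. Ritchie et al., Multifactor-dimensionality reduction reveals high-order interactions among estrogen-metabolism genes in sporadic breast cancer, Am. J. Hum. Genet. 69 (1) (2001) 138–147.

[14] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.
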